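# A Short Monotonicity Proof of Zero Duality Gap for Generalized Lagrangian Duals of Polynomial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Consider a POP (polynomial optimization problem) whose feasible region is nonempty and lies in a known box or ball. Kim, Kojima and Waki constructed a sequence of SOS (sum of squares) multipliers for such a POP. They proved that a generalized Lagrangian dual has no duality gap if it admits infinitely many members of this sequence. We give a short proof of their theorem, with the same multipliers and assumptions. We show that the Lagrangian functions along the sequence are nondecreasing at every point of $\mathbb{R}^n$. The theorem then follows by intersecting their nested compact sublevel sets.

**Key words.**
Polynomial Optimization Problem, Lagrangian Dual, Sums of Squares, Penalty Function, Monotone Convergence

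## 1 Introduction

The ordinary Lagrangian dual of a nonconvex POP may have a positive or even infinite duality gap. Stronger bounds are obtained when SOS polynomials replace the nonnegative scalar multipliers, as in the relaxations of Lasserre [5] and Parrilo [7]. For a POP with a nonempty feasible region in a known box or ball, Kim, Kojima and Waki [3] gave explicit SOS multipliers that close the gap in the limit. Each multiplier involves only the variables of its own constraint, which makes the result useful for sparse problems.

The proof of their main theorem [3, Theorem 3.1] rests on a lemma in four parts. Three parts estimate the Lagrangian function outside a large cube, near an infeasible point, and near a feasible point. The fourth combines these estimates through a convergent subsequence of minimizers.

Short arguments are known for the related problem on a *compact* set. Schweighofer [8, Lemma 2.3] used multipliers of the same type to pass from positivity on the feasible region to positivity on a larger compact set. Variants appear in [6, Lemma 13], [1, Lemma 7] and [4, Lemma 1.2]. The closest argument to ours is that of Grimm, Netzer and Schweighofer [2, proof of Theorem 4]. They scale the constraint polynomials to be at most $1$ on a compact set, observe that the penalized functions increase there, and conclude by compactness. These results do not give the theorem of [3], where the Lagrangian function is minimized over all of $\mathbb{R}^n$. On the whole space, individual penalty terms can decrease to $-\infty$.

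In this paper we show that the *sum* of the penalty terms of [3] nevertheless increases on all of $\mathbb{R}^n$. One inequality for the difference of two consecutive Lagrangian functions then replaces the three estimates of [3]. The multipliers, and the idea that the box terms dominate the others far from the origin, are due to [3]. Monotonicity followed by compactness is the classical argument of Dini's theorem, and its use for such multipliers is taken from [2]. Our contribution is the global inequality, Lemma 3.2, which we have not seen elsewhere, and the proof that results from it. Beyond elementary algebra, we use only basic properties of compact sets in $\mathbb{R}^n$.

Section 2 describes the POP. Section 3 defines the duals, states the theorem and derives it from Lemma 3.2. The lemma is proved in Section 4. Section 5 compares the proof with the earlier arguments.

We write $\mathbb{Z}_+$ for the set of nonnegative integers and $\|x\|_\infty=\max_i|x_i|$ for $x\in\mathbb{R}^n$, where $n\ge1$. The zeroth power of any polynomial is $1$.

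## 2 Polynomial optimization problems

Given real polynomials $f_0,f_1,\dots,f_m$ in $x\in\mathbb{R}^n$, we study the POP

$$
\text{minimize } f_0(x)\quad\text{subject to } x\in F\equiv\{x\in\mathbb{R}^n: f_j(x)\ge0\ (j=1,\dots,m)\}. \tag{1}
$$

Fix $\rho>0$, and let

$$
C_\rho=\{x\in\mathbb{R}^n:\|x\|_\infty\le\rho\},\qquad B_\rho=\{x\in\mathbb{R}^n:x^Tx\le\rho^2\}.
$$

We assume throughout that $\emptyset\ne F\subset C_\rho$. This includes the case $\emptyset\neq F\subset B_\rho$, because $B_\rho\subset C_\rho$. The POP (1) then has a finite optimal value $\zeta^*$.

Let $r$ be the largest degree among $f_0,\dots,f_m$. We have $r\ge1$, since constant constraints cannot define a nonempty bounded set.

## 3 Generalized Lagrangian duals

### 3.1 Lagrangian functions

Let $\overline{\Sigma}$ be the set of SOS polynomials in $x$. For $\varphi\in\overline{\Sigma}^m$ and $\psi\in\overline{\Sigma}^n$, the Lagrangian functions of [3] are

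$$
L_B(x,\varphi)=f_0(x)-\sum_{j=1}^m\varphi_j(x)f_j(x),\qquad
L_C(x,\varphi,\psi)=L_B(x,\varphi)-\sum_{i=1}^n\psi_i(x)(\rho^2-x_i^2).
$$

### 3.2 Lagrangian relaxations and duals

The corresponding relaxations are

$$
L_B^*(\varphi)=\inf_{x\in B_\rho}L_B(x,\varphi),\qquad
L_C^*(\varphi,\psi)=\inf_{x\in\mathbb{R}^n}L_C(x,\varphi,\psi).
$$

For nonempty sets $\Sigma\subset\overline{\Sigma}^m$ and $\Xi\subset\overline{\Sigma}^n$, the dual values are

$$
L_B^*(\Sigma)=\sup_{\varphi\in\Sigma}L_B^*(\varphi),\qquad
L_C^*(\Sigma\times\Xi)=\sup_{(\varphi,\psi)\in\Sigma\times\Xi}L_C^*(\varphi,\psi).
$$

The multipliers are nonnegative, so $L_C\le L_B$ on $C_\rho$ and $L_B\le f_0$ on $F$. This gives weak duality:

$$
L_C^*(\varphi,\psi)\le\zeta^*,\qquad\text{and}\qquad
L_C^*(\varphi,\psi)\le L_B^*(\varphi)\le\zeta^*\ \text{ if }F\subset B_\rho. \tag{2}
$$

### 3.3 Main theorem

As in [3], let $\gamma\ge1$ be any number such that, for $j=0,1,\dots,m$,

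$$
|f_j(x)/\gamma|\le
\begin{cases}
1&\text{if }\|x\|_\infty\le\sqrt2\rho,\\
\|x/\rho\|_\infty^r&\text{if }\|x\|_\infty\ge\sqrt2\rho.
\end{cases} \tag{3}
$$

Every sufficiently large $\gamma$ qualifies, since $\deg f_j\le r$. For $p\in\mathbb{Z}_+$, the multipliers $(\varphi^p,\psi^p)\in\overline{\Sigma}^{m+n}$ are given by

$$
\varphi_j^p(x)=\bigl(1-f_j(x)/\gamma\bigr)^{2p},\qquad
\psi_i^p(x)=\frac{(m+2)\gamma}{\rho^2}\,(x_i/\rho)^{2r(p+1)}.
$$

**Theorem 3.1** (Kim, Kojima and Waki [3]). *Let $\emptyset\neq F\subset C_\rho$, and suppose that $\Sigma\times\Xi\subset\overline{\Sigma}^{m+n}$ contains $(\varphi^p,\psi^p)$ for infinitely many $p$. Then $L_C^*(\Sigma\times\Xi)=\zeta^*$. If $F\subset B_\rho$, then also $L_B^*(\Sigma)=\zeta^*$.*

Write $L_p(x)=L_C(x,\varphi^p,\psi^p)$, $g_j=f_j(x)/\gamma$ and $y=x/\rho$. Then

$$
L_p(x)/\gamma=g_0-\sum_{j=1}^m g_j(1-g_j)^{2p}+(m+2)\sum_{i=1}^n(y_i^2-1)\,y_i^{2r(p+1)}. \tag{4}
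$$

The only estimate we need is the following one, proved in Section 4.

**Lemma 3.2.** *For every $x\in\mathbb{R}^n$ and $p\in\mathbb{Z}_+$,*

$$
L_{p+1}(x)-L_p(x)\ \ge\ \gamma\sum_{j=1}^m\min\{g_j,0\}^2 .
$$

*Proof of Theorem 3.1:* Let $\zeta=\sup_p\inf_{x}L_p(x)$. By (2), $\zeta\le\zeta^*$.

The part of highest degree in (4) for $p=0$ is $(m+2)\sum_i y_i^{2r+2}$, so $L_0(x)\to\infty$ as $\|x\|_\infty\to\infty$. By Lemma 3.2, $L_0\le L_1\le L_2\le\cdots$. Hence each $L_p$ attains its infimum, and the sets

$$
K_p=\{x\in\mathbb{R}^n:L_p(x)\le\zeta\}
$$

are nonempty, compact and nested. Let $\bar x$ be a point common to all of them.

If $\bar x$ were infeasible, Lemma 3.2 would make $L_p(\bar x)$ grow by at least a fixed positive amount at each step, contrary to $L_p(\bar x)\le\zeta$. Thus $\bar x\in F\subset C_\rho$. By (3), the numbers $g_1,\dots,g_m$ and $y_1^2,\dots,y_n^2$ at $\bar x$ all lie in $[0,1]$. Since $t(1-t)^k\to0$ as $k\to\infty$ for $t\in[0,1]$, both sums in (4) tend to $0$ at $\bar x$. Therefore

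$$
\zeta^*\le f_0(\bar x)=\lim_{p\to\infty}L_p(\bar x)\le\zeta .
$$

So the nondecreasing sequence $L_C^*(\varphi^p,\psi^p)=\inf_xL_p(x)$ converges to $\zeta^*$, as does each of its subsequences. Both assertions now follow from (2). ∎

## 4 Proof of Lemma 3.2

Subtracting two consecutive instances of (4) gives

$$
\bigl(L_{p+1}(x)-L_p(x)\bigr)/\gamma=\sum_{j=1}^m a_j+(m+2)\sum_{i=1}^n b_i,
$$

where

$$
a_j=g_j^2(2-g_j)(1-g_j)^{2p},\qquad b_i=(y_i^2-1)(y_i^{2r}-1)\,y_i^{2r(p+1)}.
$$

Every $b_i$ is nonnegative, because its first two factors have the same sign. Choose $k$ with $|y_k|=\|y\|_\infty$. It suffices to show that $a_j+b_k\ge\min\{g_j,0\}^2$ for each $j$.

If $g_j<0$, then $a_j\ge g_j^2$. If $0\le g_j\le2$, then $a_j\ge0$. If $g_j>2$, then (3) forces $y_k^2>2$ and $|y_k|^r\ge g_j$, so that

$$
b_k\ \ge\ (g_j^2-1)\,g_j^{2p+2}\ \ge\ (g_j-2)\,g_j^2\,(g_j-1)^{2p}\ =\ -a_j. \qquad ∎
$$

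## 5 Concluding discussions

We know of no published proof of the full Theorem 3.1 other than that of [3]. The shortest one we can assemble from earlier work applies the argument of [2] on the cube $\|x\|_\infty\le\sqrt2\rho$ and keeps [3, Lemma 3.2(a)] for its exterior. That proof still needs two separate arguments, each with its own threshold for $p$. The exterior argument must bound the objective and all the penalty terms from below, uniformly on an unbounded set.

Taking differences in $p$ removes the exterior argument. The objective cancels and every box term becomes nonnegative, so that only a one-line comparison of $a_j$ with $b_k$ remains. Behavior at infinity is read off from the leading form of the single polynomial $L_0$. No neighborhoods, tolerances or thresholds for $p$ appear, and the bound (3) on $f_0$ is never used.

The proof also shows that the bounds $L_C^*(\varphi^p,\psi^p)$ are finite and nondecreasing from $p=0$ on. It locates the minimizers as well. If $x^p$ minimizes $L_p$ over $\mathbb{R}^n$, then $x^p\in K_p$. The sequence $\{x^p\}$ is therefore bounded, and each of its accumulation points lies in every $K_p$. We showed above that such a point is feasible and has objective value at most $\zeta^*$, so it solves (1).

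Of the four parts of [3, Lemma 3.2], the SOS relaxations in [3, Section 4] rely only on the limit $L_C^*(\varphi^p,\psi^p)\to\zeta^*$. That limit is proved here, so their analysis carries over unchanged.

## References

Statement numbers refer to the report version of [3] and to the arXiv versions of [1], [2], [4] and [6].

[1] G. Averkov, "Constructive proofs of some Positivstellensätze for compact semialgebraic subsets of $\mathbb{R}^d$", arXiv:1201.4066 (2012).

[2] D. Grimm, T. Netzer and M. Schweighofer, "A note on the representation of positive polynomials with structured sparsity", *Archiv der Mathematik*, **89** (2007) 399–403. arXiv:math/0611498.

[3] S. Kim, M. Kojima and H. Waki, "Generalized Lagrangian duals and sums of squares relaxations of sparse polynomial optimization problems", *SIAM Journal on Optimization*, **15** (2005) 697–719. Research Report B-395, Tokyo Institute of Technology, September 2003, revised July 2004.

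[4] K. Kurdyka and S. Spodzieja, "Convexifying positive polynomials and sums of squares approximation", arXiv:1507.06191 (2015).

[5] J. B. Lasserre, "Global optimization with polynomials and the problem of moments", *SIAM Journal on Optimization*, **11** (2001) 796–817.

[6] J. Nie and M. Schweighofer, "On the complexity of Putinar's Positivstellensatz", *Journal of Complexity*, **23** (2007) 135–150. arXiv:0812.2657.

[7] P. A. Parrilo, "Semidefinite programming relaxations for semialgebraic problems", *Mathematical Programming*, **96** (2003) 293–320.

[8] M. Schweighofer, "Optimization of polynomials on compact semialgebraic sets", *SIAM Journal on Optimization*, **15** (2005) 805–825.
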